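\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Complete Learning in Large Multi-Sector Economies:\\
Passive Bayesian Firms in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a continuous-time version of the multi-sector economy of Nasini, Nessah and Wigniolle, in which each firm is uncertain about both its productivity and its returns to scale. Firms hold Gaussian beliefs, hire labor on the basis of a smoothly truncated point estimate, and never experiment. Isolated decision makers of this kind are known to settle on wrong beliefs. We prove that market size overturns this conclusion. Let the labor supply schedule be constant over time, proportional to the number of sectors, and of any positive finite elasticity. If the number of sectors exceeds a threshold that does not depend on the priors, then for almost every profile of technologies in a fixed bounded range, all firms learn both parameters with probability one. The identifying variation comes from the wage movements caused by the firms' own belief revisions. With a fixed number of sectors and a sufficiently elastic supply, learning can fail. In every economy of this class, almost surely, either all firms learn or none does.
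\end{abstract}

\section{Introduction}

Firms infer their production function from the output that their own input choices generate. A basic question for equilibrium theory is whether a market of such firms ends up operating with the true technology. Nasini, Nessah and Wigniolle (2025), henceforth NNW, pose it in a multi-sector economy where firms alternate between hiring labor and computing a maximum a-posteriori (MAP) estimate of their returns to scale. Their convergence analysis takes productivity as known, so that almost any constant input level reveals the one unknown parameter. They point out that identification becomes a problem when several parameters must be inferred from a single output, and they leave the convergence of beliefs in their multi-input extension open.

This identification problem appears as soon as productivity is unknown too. Log-output is then a regression on log-labor with unknown intercept and slope, and a firm whose employment settles down too quickly cannot separate the two. One strand of literature shows that this is what a single decision maker should expect (Rothschild, 1974; Lai and Robbins, 1982; Kiefer and Nyarko, 1989; den Boer and Zwart, 2014; Keskin and Zeevi, 2018). The strongest results we know are those of Kaji, Kandori and Yamamoto (2026a, Theorem 5). In the discrete-time Gaussian regression, a smooth decision rule that responds to slope revisions fails to learn with probability one, at almost every regular parameter. Their companion paper (2026b) extends this to optimal discounted policies, and notes that competitors or outside variation could alter the outcome. A second strand restores learning by assuming such outside variation, in the form of sufficiently diverse exogenous covariates (Bastani, Bayati and Khosravi, 2021).

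In this paper we ask whether a competitive market can produce the missing variation by itself. Preferences, technologies and the labor supply schedule never change. The wage moves only when some firm revises its belief, each firm has an effect of order $1/n$ on it, and beliefs converge. It would therefore be natural to expect a firm in a large economy to behave like an isolated firm facing a constant wage. We show that the opposite is true.

The analysis yields four results. Firstly, learning is all or nothing: if one firm learns its technology, then all do. Secondly, if labor supply is perfectly inelastic, two sectors suffice for complete learning, under a condition on the priors. Thirdly, and this is the main result, for every positive finite elasticity, all economies with sufficiently many sectors learn completely, whatever the Gaussian priors. The statement is exact for each such finite economy. Finally, size is needed: for a given number of sectors and a sufficiently elastic supply, there are priors under which learning fails with positive probability. Gabaix (2011) and Acemoglu et al.\ (2012) show that idiosyncratic shocks matter for aggregate volatility when firm sizes or linkages are very unequal. Here they determine the long-run allocation even though all sectors are small and of comparable size.

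The main step is an instability theorem for a linear stochastic system whose volatilities may differ by arbitrary factors. This uniformity is essential, because the volatilities are determined by the firms' limiting posterior variances, which we cannot control. The noise in this system resembles that of consensus-based optimization (Carrillo et al., 2021). Crane and Volkov (2024) solve a related consensus model exactly, using an orthogonal invariance that our system lacks. Two classical ideas guide our argument: multiplicative noise produces power tails (Kesten, 1973), and Cauchy tails produce a logarithmic gain in products of random matrices (Cohen and Newman, 1984). We also use the Bayesian embedding of Sternby (1977) and Kumar (1990), which is why the results hold for almost every technology. We work in continuous time, with a smooth version of the NNW truncation rule. We do not treat their discrete-time recursion or their input-output extension.

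Section 2 presents the model and Section 3 its equilibrium. Section 4 studies the learning paths for any number of sectors, and Section 5 turns to large economies. Section 6 concludes. Proofs are in Appendix A, and Appendix B lists the main symbols.

\section{The model}

There are $n$ sectors, each run by a price-taking firm, and a numeraire good.

\paragraph{The consumer.} As in NNW, consumption yields utility $c_0+\sum_{i=1}^n c_i^\alpha/\alpha$ with $0<\alpha<1$, so that $p_i=c_i^{\alpha-1}$. At wage $w$, the labor offered to the $n$ sectors is $n\bar l w^\lambda$, where $\bar l>0$ and $\lambda\in[0,\infty)$. The case $\lambda=0$ is the NNW baseline with a constant labor force. The case $\lambda>0$ corresponds to their extension with isoelastic disutility of labor, with no labor used in the numeraire sector.

\paragraph{The producers.} Firm $i$ produces $x_i=\eta_i l_i^{\zeta_i^*}$, where $\log\eta_i\sim N(m_i^*,\sigma_i^2)$. It knows $\sigma_i$, but neither its productivity $m_i^*$ nor its returns to scale $\zeta_i^*$. Write $z_i=\log l_i$ and $\omega=\log w$. In continuous time the firm observes its cumulative log-output,
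\begin{equation}\label{signal}
dS_i=(m_i^*+\zeta_i^*z_i)\,dt+\sigma_i\,dB_i ,
\end{equation}
where $B_1,\dots,B_n$ are independent Brownian motions.

\begin{assumption}\label{a1}
For all $i$, $0<\sigma_i\le\bar\sigma$ and $(m_i^*,\zeta_i^*)\in\Theta=(-\bar m,\bar m)\times(\zeta_-,\zeta_+)$, where $0<\zeta_-<\zeta_+<1$.
\end{assumption}

\paragraph{Market clearing.} At each date $c_i=x_i$ and
\begin{equation}\label{clear}
\sum_{i=1}^n l_i=n\bar l w^\lambda .
\end{equation}

\paragraph{Decision-estimation dynamics.} Firms use their whole history, as in the path-dependent method of NNW.

\begin{assumption}\label{a2}
The priors on $(m_i^*,\zeta_i^*)$ are nondegenerate Gaussian and independent across firms.
\end{assumption}

Under a Gaussian belief there is a unique $\bar z_i$ for which $m_i^*+\zeta_i^*\bar z_i$ is independent of $\zeta_i^*$. Let $\zeta_i$ and $v_i$ be the posterior mean and variance of $\zeta_i^*$, and let $y_i$ and $\sigma_i^2\rho_i$ be those of $m_i^*+\zeta_i^*\bar z_i$. Put
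\[
u_i=z_i-\bar z_i,\qquad h_i=v_iu_i/\sigma_i,\qquad \sigma_i\,dW_i=dS_i-(y_i+\zeta_iu_i)\,dt .
\]
The Kalman--Bucy equations (Liptser and Shiryaev, 2001, Chapter 12) give $\rho_i=1/(t+t_i)$, with $t_i>0$ fixed by the prior, and
\begin{equation}\label{filter}
d\zeta_i=h_i\,dW_i,\qquad dv_i=-h_i^2\,dt,\qquad d\bar z_i=\rho_iu_i\,dt,\qquad dy_i=\zeta_i\,d\bar z_i+\sigma_i\rho_i\,dW_i .
\end{equation}
Thus $\bar z_i$ is the average of past log-inputs, with weight $t_i$ on $\bar z_i(0)$, and the precision $1/v_i$ grows at rate $u_i^2/\sigma_i^2$.

The MAP estimate $\zeta_i$ may leave $(0,1)$. NNW then truncate it. We use a smooth truncation that leaves all admissible values unchanged.

\begin{assumption}\label{a3}
Firm $i$ acts as if its parameters were $\hat\zeta_i=\psi(\zeta_i)$ and $\hat m_i=y_i-\hat\zeta_i\bar z_i$. Here $\psi:\mathbb R\to[\underline\zeta,\overline\zeta]\subset(0,1)$ is $C^\infty$, $\psi'>0$, and $\psi(\zeta)=\zeta$ if and only if $\zeta\in[\zeta_-,\zeta_+]$.
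\end{assumption}

Note that $\hat m_i$ is the most probable productivity given returns to scale $\hat\zeta_i$. Assumptions \ref{a1}--\ref{a3} are maintained throughout. In the statements about the economy, \emph{almost surely} means with probability one, for Lebesgue-almost every profile of technologies in $\Theta^n$.

\section{The equilibrium}

Firm $i$ anticipates the price $(\eta_il_i^{\hat\zeta_i})^{\alpha-1}$ and takes it as given. As in Proposition 1 of NNW, its first-order condition is $w=\hat\zeta_i\,\E[\eta_i^\alpha]\,l_i^{\alpha\hat\zeta_i-1}$, where the expectation now uses $\hat m_i$. In logarithms,
\begin{equation}\label{foc}
\omega=\log\hat\zeta_i+\alpha\big(y_i+\hat\zeta_i(z_i-\bar z_i)\big)+\tfrac12\alpha^2\sigma_i^2-z_i .
\end{equation}

\begin{proposition}\label{p:eq}
Equations \eqref{clear} and \eqref{foc} have a unique solution $(\omega,z)$. It is smooth in the estimates and satisfies $|\omega|+\max_i|z_i|\le C(1+\max_i|\hat m_i|)$, where $C$ depends only on $\alpha,\bar l,\bar\sigma,\underline\zeta$.
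\end{proposition}

Let $e_i=1/(1-\alpha\hat\zeta_i)$ be the wage elasticity of firm $i$'s demand. Define
\begin{equation}\label{defs}
\pi_i=\frac{e_il_i}{\sum_k(e_k+\lambda)l_k},\qquad
\chi_i=\psi'(\zeta_i)\Big(\frac1{\psi(\zeta_i)}+\alpha u_i\Big),\qquad
Y_i=\chi_ih_i+\alpha\sigma_i\rho_i ,
\end{equation}
and $\pi_0=1-\sum_{i\ge1}\pi_i$. A surprise $dW_i$ shifts firm $i$'s inverse labor demand by $Y_i\,dW_i$, and a fraction $\pi_i$ of the shift passes into the wage.

\section{The learning paths}

We say that firm $i$ \emph{learns} if $v_i(t)\to0$, and that it \emph{stalls} otherwise. Stalling is equivalent to $\int_0^\infty u_i^2\,dt<\infty$. Parts (i) and (ii) below are the equilibrium counterparts of known single-agent facts (Kiefer and Nyarko, 1989; Kaji et al., 2026a, Lemma 3).

\begin{proposition}[Self-confirming limits]\label{p:conv}
Almost surely, the dynamics are defined for all $t$, and:
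\begin{itemize}
\item[(i)] beliefs, inputs and the wage converge, $u_i\to0$, and $y_i\to m_i^*+\zeta_i^*z_i(\infty)$;
\item[(ii)] if firm $i$ learns, its posterior converges to the point mass at $(m_i^*,\zeta_i^*)$, and if it stalls, $\zeta_i(\infty)\ne\zeta_i^*$;
\item[(iii)] if $\lambda>0$, the limiting weights satisfy
\begin{equation}\label{W}
\Gamma^{-1}\le n\pi_i\le\Gamma\quad(1\le i\le n),\qquad \pi_0\ge\Gamma^{-1},
\end{equation}
where $\Gamma\geq1$ depends only on $\alpha,\lambda,\bar l,\bar m,\bar\sigma,\underline\zeta$.
\end{itemize}
\end{proposition}

A stalled firm predicts its output correctly but misjudges its marginal product forever. Whether this can happen is governed by the vector $Y$.

\begin{lemma}[Dynamics of the demand revisions]\label{l:Y}
Let $\chi_i'=\partial\chi_i/\partial\zeta_i$ at fixed $u_i$, and put
\[
a_i=e_i\big(\chi_i+\alpha\psi'(\zeta_i)u_i\big)v_i/\sigma_i,\qquad
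\nu_i=\tfrac12\chi_i'h_i^2+\alpha(\zeta_i-\hat\zeta_i)\rho_iu_i,\qquad
dM_i=Y_i\,dW_i+\nu_i\,dt .
\]
Then
\begin{equation}\label{dY}
dY_i=a_i\Big(dM_i-\sum_{k=1}^n\pi_k\,dM_k\Big)+\chi_i'h_i^2\,dW_i+R_i\,dt ,
\end{equation}
where $|R_i|\le C\big[\,|Y|(|Y|+|h|+|u_i|+\rho_i)+u_i^2(|u_i|+\rho_i)\big]$. The constant $C$ is uniform over bounded sets of beliefs and over $\lambda$.
\end{lemma}

At a fixed wage, the leading part of \eqref{dY} is the geometric Brownian motion $dY_i=a_iY_i\,dW_i$, which tends to zero exponentially fast. This is the force that stops an isolated firm from learning. In equilibrium, the other firms keep pushing $Y_i$ away from zero.

\begin{proposition}[All or nothing]\label{p:all}
For every $n$ and $\lambda\in[0,\infty)$, almost surely either all firms learn or all firms stall.
\end{proposition}

\begin{proposition}[Inelastic labor supply]\label{p:inel}
Let $\lambda=0$ and $n\ge2$. Suppose that the priors satisfy $t_1=\dots=t_n$ and $\sum_i\exp(\bar z_i(0))\le n\bar l$. Then almost surely all firms learn.
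\end{proposition}

The condition holds, for example, if $\bar l\ge1$ and the firms share the same $\sigma_i$ and the same prior, under which $m_i^*$ and $\zeta_i^*$ are independent. The proof exploits the fixed labor force, which prevents all the $Y_i$ from vanishing together. An elastic supply removes this obstruction.

\section{Learning in large economies}

\begin{theorem}[Complete learning]\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\lambda<\infty$. There is an integer $n_0$, depending only on $\alpha,\lambda,\bar l,\bar m,\bar\sigma,\underline\zeta$, such that the following holds for every $n\ge n_0$ and all priors. For Lebesgue-almost every profile of technologies in $\Theta^n$, with probability one, every firm's posterior converges to the point mass at its true technology, and the wage and the labor allocation converge to their full-information values.
\end{theorem}

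The next proposition shows that $n_0$ must tend to infinity with $\lambda$.

\begin{proposition}[Small economies can stall]\label{p:small}
Fix $n$ and let $\sigma_i=\bar\sigma$ for all $i$. For every sufficiently large $\lambda$ there are priors such that, for a set of profiles in $\Theta^n$ of positive Lebesgue measure, all firms stall with positive probability.
\end{proposition}

\subsection{Instability of stalled states}

By Proposition \ref{p:all}, it suffices to exclude the event that all firms stall. On this event the $a_i$ converge to positive limits. After a linear change of variables, the leading part of \eqref{dY} becomes
\begin{equation}\label{lin}
dX_j=a_jU_j\,dW_j,\qquad U_j=X_j-\bar X,\qquad \bar X=\sum_{k=1}^n\pi_kX_k ,
\end{equation}
with constant coefficients. We call $a_j$ the \emph{speed} of firm $j$ and $q_j=|X_j|/(na_j)$ its \emph{mass}. The total mass $Q=\sum_jq_j$ is a norm.

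\begin{proposition}[Uniform instability]\label{p:unstable}
For every $\Gamma\ge1$ there is $\delta\in(0,1)$ with the following property. For every $K>1$ there is $n_1(\Gamma,K)$ such that, for all $n\ge n_1$, all weights satisfying \eqref{W}, all speeds $a_1,\dots,a_n>0$ and all initial states with $Q=1$,
\[
\P(Q\text{ reaches }K\text{ before }\delta)\ge\tfrac12 .
\]
\end{proposition}

Because $\delta$ does not depend on $K$, a large $K$ gives $\log Q$ a positive drift.

The idea of the proof is as follows. The coordinates are orthogonal martingales, so the total mass is unlikely to fall unless some firm makes a large excursion. Through the wage, this excursion gives mass of order $1/n$ to many firms. Of the order of $1/x$ of them then climb to mass $x$, for each small $x$. Each dyadic value of $x$ therefore contributes a fixed amount to the time integral of wage volatility. When $n$ is large, the climbs are long and end at different times, so these contributions add up over many values of $x$. Finally, integrated volatility is converted back into mass at a rate that does not depend on $n$.

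\section{Conclusions}

In the economy studied here, passive firms need neither deliberate experiments nor changing fundamentals to learn their technology. A common labor market with finite elasticity and sufficiently many sectors is enough. Treating the wage as constant because each firm is small thus discards the effect that decides the long-run outcome.

Several questions remain. Our proof gives a very large $n_0$ and no rate of convergence, so it does not tell how relevant the mechanism is at realistic sizes and horizons. The discrete-time recursion and the learning of a full input-output structure also call for separate arguments.

\appendix
\section{Mathematical proofs}

For the economy, $\P$ denotes the law under which the technologies are drawn from the priors. The likelihood of \eqref{signal} factorizes across firms. Hence \eqref{filter} also describes the posterior given all firms' observations, and $W$ is an $n$-dimensional Brownian motion in the observation filtration. The priors have positive densities, so by Fubini's theorem it suffices to prove each almost sure statement $\P$-a.s.\ on the event that the profile lies in $\Theta^n$.

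For $x>0$ and $m\geq 0$ we use the functions
\[
\phi_x(m)=2\sqrt{x(x+m)}-2x=\frac{2m}{1+\sqrt{1+m/x}},\qquad g_x(y)=|y|-\phi_x(|y|).
\]
The first is increasing in $x$ and satisfies $0\le\phi_x(m)\le\min\{m,2\sqrt{xm}\}$. The second is nonnegative and $C^2$, with $|g_x'|\le1$, $g_x'\to\sgn$ as $x\to0$, and
\begin{equation}\label{g}
g_x''(y)=\tfrac12\sqrt x\,(x+|y|)^{-3/2}\ge\frac{x}{2(x+|y|)^2}.
\end{equation}

\subsection*{Proposition \ref{p:eq}}
\begin{proof}
Equation \eqref{foc} reads $z_i=e_i(b_i-\omega)$, with $b_i=\log\hat\zeta_i+\alpha\hat m_i+\alpha^2\sigma_i^2/2$ and $1\le e_i\le1/(1-\alpha)$. Aggregate demand decreases strictly from $\infty$ to $0$ in $\omega$, and supply is positive and nondecreasing. This gives existence, uniqueness and, by the implicit function theorem, smoothness. If $\omega>\max_i|b_i|+|\log\bar l|$, every $l_i$ is below $\bar l\le\bar lw^\lambda$, which contradicts \eqref{clear}. The opposite case is symmetric. Hence $|\omega|\le\max_i|b_i|+|\log\bar l|$.
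\end{proof}

\subsection*{Proposition \ref{p:conv}}
\begin{proof}
The coefficients are locally Lipschitz, so there is a unique solution up to explosion. Until then, the posterior means $\zeta_i$ and $m_i=y_i-\zeta_i\bar z_i$ are $L^2$-bounded martingales, and so have bounded paths. Since $\hat m_i=m_i+(\zeta_i-\hat\zeta_i)\bar z_i$, Proposition \ref{p:eq} bounds $|z|$ linearly in $|\bar z|$. By \eqref{filter} there is no explosion, and $\zeta_i$, $m_i$, $v_i$ converge.

Given the whole history, $\zeta_i^*$ has law $N(\zeta_i(\infty),v_i(\infty))$. If firm $i$ learns, then $\zeta_i\to\zeta_i^*$, and $\hat\zeta_i=\zeta_i$ eventually. If it stalls, then $\zeta_i(\infty)\ne\zeta_i^*$, and $\int\rho_i|u_i|\,dt<\infty$ by Cauchy--Schwarz, so $\bar z_i$ converges. In both cases $\hat m_i$ converges. Therefore $(\omega,z)$ converges, the average $\bar z_i$ has the same limit as $z_i$, and $u_i\to0$. Since $\E(y_i-m_i^*-\zeta_i^*\bar z_i)^2=\sigma_i^2\rho_i\to0$, parts (i) and (ii) follow.

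In the limit, \eqref{foc} becomes $(1-\alpha\zeta_i^*)z_i=\log\hat\zeta_i+\alpha m_i^*+\alpha^2\sigma_i^2/2-\omega$. The argument for Proposition \ref{p:eq} then bounds all $|z_i(\infty)|$ in terms of $\alpha,\bar l,\bar m,\bar\sigma,\underline\zeta$. Part (iii) follows from \eqref{defs}.
\end{proof}

\subsection*{Lemma \ref{l:Y}}
\begin{proof}
It\^o's formula applied to \eqref{foc} gives
\[
d\omega=dM_i-e_i^{-1}dz_i+\alpha\psi'(\zeta_i)\,d\langle\zeta_i,z_i\rangle .
\]
By \eqref{clear}, $\sum_il_i\,dz_i/\sum_il_i=\lambda\,d\omega$, up to terms bounded by $\sum_id\langle z_i\rangle$. Solving first for the martingale parts and then for the drifts, we obtain
\[
dz_i=e_i\Big(dM_i-\sum_k\pi_k\,dM_k\Big)+O(|Y|^2+|h||Y|)\,dt .
\]
Now apply It\^o's formula to $Y_i$ as a function of $(\zeta_i,u_i,v_i,\rho_i)$, with $du_i=dz_i-\rho_iu_i\,dt$ and $d\rho_i=-\rho_i^2dt$. We have $\partial Y_i/\partial u_i=a_i/e_i$ and $\partial Y_i/\partial\zeta_i=\chi_i'h_i$, which give the displayed terms of \eqref{dY}. The terms from $-\rho_iu_i\,dt$ and $d\rho_i$ add up to $(-\rho_iY_i+O(\rho_iu_i^2))\,dt$. The term from $dv_i$ and the second-order terms are $O(|u_i|^3+|u_i||Y|+|Y|^2)\,dt$.
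\end{proof}

\subsection*{Proposition \ref{p:all}}
\begin{proof}
Let $n\ge2$ and $\Xi(s)=s^{-1}\int_0^\infty(|Y|^2\wedge s^2)\,dt$. Constants in this proof may depend on the path. Each $\chi_i$ has a positive limit, and $Y\to0$. The proposition follows from two incompatible claims.

\emph{Claim 1: if some firm $i$ stalls, then $\liminf_{s\to0}\Xi(s)=0$.} By \eqref{filter}, $\int|h|^2dt<\infty$, so $\int|Y|^2dt<\infty$. Every $\nu_k$ is integrable, by the two cases in the proof of Proposition \ref{p:conv}. So is $R_i$. Thus $Y_i$ has finite total quadratic variation and an integrable drift.

Moreover $a_i$ has a positive limit, the $\pi_k$ with $k\geq1$ have limits in $(0,1)$, and $h_i^2=O(Y_i^2+t^{-2})$. The diffusion coefficients in \eqref{dY} therefore give $|Y|^2\le C(d\langle Y_i\rangle/dt+t^{-4})$ for large $t$. Also $|Y|\wedge s\le2s|Y|/(s+|Y_i|)$. Separating the times at which $|Y|^2\le2Ct^{-4}$ and using \eqref{g}, we get, for all large integers $T$,
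\[
\Xi(s)\le Ts+O(\sqrt s)+C'\int_T^\infty g_s''(Y_i)\,d\langle Y_i\rangle
\le Ts+O(\sqrt s)-2C'\int_T^\infty g_s'(Y_i)\,dY_i .
\]
The last step is It\^o's formula, with $g_s\ge0$ and $Y_i(\infty)=0$. On the event considered, the last integral converges in probability to $\int_T^\infty\sgn(Y_i)\,dY_i$ as $s\to0$, by dominated convergence for stochastic integrals. Along a subsequence it converges almost surely for all integers $T$. Letting $T\to\infty$ proves the claim.

\emph{Claim 2: if some firm $j$ learns, then $\liminf_{s\to0}\Xi(s)>0$.} Since $u_j\to0$, we have $1/v_j=o(t)$. Hence $\rho_j$, $h_j$ and $Y_j$ are all $o(v_j)$. Furthermore
\[
v_j(t)=\int_t^\infty h_j^2\le C\int_t^\infty Y_j^2+C\rho_j(t).
\]
For small $s$, choose $t$ with $v_j(t)=s$. Then $|Y_j|\le s$ after time $t$, and $\int_t^\infty Y_j^2\ge s/(2C)$.
\end{proof}

\subsection*{Proposition \ref{p:inel}}
\begin{proof}
The set $\{z:\sum_i\exp(z_i)\le n\bar l\}$ is convex, and it contains $\bar z(0)$ and every $z(t)$. Since the $t_i$ are equal, it contains $\bar z(t)$. As $\sum_i\exp(z_i(t))=n\bar l$, at each date some firm has $u_i\ge0$, and hence $Y_i\ge\alpha\sigma_i\rho_i$. So $|Y|\ge c/t$ for large $t$, and $\liminf_{s\to0}\Xi(s)>0$. By Claim 1, no firm stalls.
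\end{proof}

\subsection*{Proposition \ref{p:small}}
\begin{proof}
Fix $\zeta^0\in(\zeta_-,\zeta_+)$. Let $z^0$ be the common log-input when all estimates equal $(0,\zeta^0)$; it is bounded uniformly in $\lambda$. Give each firm the prior with mean $(0,\zeta^0)$, $v_i=1$, $\bar z_i=z^0$ and $t_i=t_0$. Then $u(0)=0$. Write $\rho=1/(t+t_0)$, and let $\tau$ be the first time at which some $(\zeta_i,v_i,\bar z_i,y_i)$ has moved by a small amount $\eta$.

Before $\tau$ we have $|u|\le C\eta$ and $|u|\le C(|Y|+\rho)$. By Lemma \ref{l:Y}, the coefficients of $dY_i$ differ from those of $aY_i\,dW_i$ by at most
\[
C(\eta+\lambda^{-1}+t_0^{-1})|Y|+C\rho^2,\qquad\text{where } a=1/\big(\bar\sigma\zeta^0(1-\alpha\zeta^0)\big).
\]
Apply the generator $\frac{a^2}2\sum_kY_k^2\partial_k^2$ to $\sum_i(Y_i^2+\varepsilon|Y|^2)^{3/8}$. As $\varepsilon\to0$, the result converges uniformly on the unit sphere to $-\frac{3a^2}{32}\sum_i|Y_i|^{3/4}$. Fix $\varepsilon$ for which it is negative there, and put
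\[
V=\sum_i(Y_i^2+\varepsilon|Y|^2+\rho^4)^{3/8}.
\]
This function is homogeneous of degree $3/4$ in $(Y,\rho^2)$ and smooth away from the origin. If $\eta$, $1/\lambda$ and $1/t_0$ are small, its drift before $\tau$ is at most $-cV$ when $|Y|$ exceeds a large multiple of $\rho^2$, and at most $C\rho^{3/2}$ otherwise. So the drift is at most $-cV+C\rho^{3/2}$, and $\E\int_0^\tau V\,dt=O(t_0^{-1/2})$.

Since $|u|^2\le C(V+\rho^2)$ before $\tau$, we get $\E\int_0^\tau|u|^2dt\to0$ as $t_0\to\infty$. By \eqref{filter} and Doob's inequality, $\P(\tau<\infty)\to0$. On $\{\tau=\infty\}$ all firms stall. The prior probability of $\Theta^n$ stays bounded away from zero as $t_0\to\infty$, and the result follows.
\end{proof}

\subsection*{Proposition \ref{p:unstable}}

Order the firms so that $a_1\le\dots\le a_n$. Rescale time and $X$, keeping the masses unchanged, so that $a_{\lfloor n/2\rfloor}=1$. Call firm $j$ \emph{slow} if $j\le n/2$, and \emph{fast} otherwise. Define
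\[
I_j(t)=\int_0^tU_j^2,\qquad H=\sum_{j\text{ fast}}q_j,\qquad \Sigma=\max_{i\text{ slow}}\frac{a_i|U_i|}{n}.
\]
Let $\tau$ be the exit time of $Q$ from $(\delta,K)$, and let $\D=\{Q(\tau)=\delta\}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with all named constants fixed. They are uniform in the speeds, the weights and the initial state. Constants $c,C$ depend only on $\Gamma$ and on their subscripts.

The drift $\sum_ja_j^2U_j^2$ of $|X|^2$ is bounded away from zero before $\tau$. So, for given coefficients, $\E\tau$ is bounded uniformly in the initial state. We also have $\sum_j\E I_j(\tau)\le n^2\E\sum_jq_j(\tau)^2\le n^2K^2$ and $\pi_0\bar X=\sum_j\pi_jU_j$. Therefore, from any state with $Q\le K$,
\begin{equation}\label{energy}
\E\int_0^\tau\bar X^2\,dt\le\Gamma^3K^2n .
\end{equation}

We need five lemmas. The first two show that the other firms, however fast, cannot cancel the effect of one firm on $\bar X$.

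\begin{lemma}[Response to a small input]\label{l:resp}
Let $y$ be progressively measurable in a filtration for which $W$ is a Brownian motion, with $\int_0^1y^2dt\le\varepsilon^2\le1$. Let $dV_j=a_j(V_j-y)\,dW_j$ and $V_j(0)=0$. For any positive speeds and any positive weights with $\sum_j\pi_j\le1$,
\[
\int_0^1\E\Big[1\wedge\Big|\sum_j\pi_jV_j(t)\Big|\Big]dt\le50\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop the index. For $x\ge\varepsilon$, let $f(0)=f'(0)=0$ and
\[
f''(v)=\varepsilon^{-1}\1_{\{|v|\le\varepsilon\}}-xv^{-2}\1_{\{|v|>x\}}.
\]
Then $f\ge0$ and $|f'|\le1$. It\^o's formula and $\E f(V_1)\ge0$ give
\[
x\,\E\int_0^1\1_{\{|V|>x\}}\frac{(V-y)^2}{V^2}\,dt\le\varepsilon^{-1}\E\int_0^12(\varepsilon^2+y^2)\,dt\le4\varepsilon .
\]
The integrand on the left is at least $1/4$ when $|V|>x$ and $|y|\le x/2$. Hence $\int_0^1\P(|V_t|>x)\,dt\le16\varepsilon/x+4\varepsilon^2/x^2\le20\varepsilon/x$. The bound $20\varepsilon/x$ is trivial for $x<\varepsilon$. Integrating over $x$,
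\begin{equation}\label{weak}
\int_0^1\E[1\wedge(\pi V_t)^2]\,dt\le40\pi\varepsilon .
\end{equation}

Let $d\xi=a\sqrt{\xi^2+\varepsilon^2}\,dB$ and $F(t,v)=\E_v\tanh(\pi\xi_t)$. Then $F$ is smooth, odd in $v$ and bounded by $1$, and $\partial_tF=\frac12a^2(v^2+\varepsilon^2)\partial_v^2F$. By symmetry, $F$ is unchanged if $\xi$ is stopped at $0$. Since $\tanh$ is concave on $[0,\infty)$, $F(t,v)$ is nonnegative and nonincreasing in $t$ for $v>0$. Thus $\int_0^\infty|\partial_tF(t,v)|\,dt\le\pi|v|$.

It\^o's formula for $F(T-t,V_t)$ gives $\tanh(\pi V_T)=N_T+J_T$, where $N_T$ is a stochastic integral against $W_j$ and
\[
J_T=\int_0^T(\partial_tF)(T-t,V_t)\,\frac{y_t^2-2V_ty_t-\varepsilon^2}{V_t^2+\varepsilon^2}\,dt .
\]
Let $J_T^*$ be the integral of the absolute value. By Fubini's theorem,
\[
\int_0^1J_T^*\,dT\le\pi\int_0^1\Big(\frac{y^2+\varepsilon^2}{2\varepsilon}+2|y|\Big)dt\le3\pi\varepsilon .
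\]
It\^o's formula for $F^2$ gives $\E N_T^2\le\E\tanh^2(\pi V_T)+2\E J_T^*$. By \eqref{weak}, $\int_0^1\E N_T^2\,dT\le46\pi\varepsilon$.

Now sum over $j$. The variables $N_T$ of different firms are orthogonal, and $1\wedge|s-\tanh s|\le1\wedge s^2$. The quantity in the lemma is therefore at most $40\varepsilon+3\varepsilon+\sqrt{46\varepsilon}$.
\end{proof}

\begin{lemma}[Transmission]\label{l:trans}
For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta$, with the following property. Let $j\ne k$, $0<T\le\max(a_j,a_k)^{-2}$ and $d=|X_k(0)-X_j(0)|>0$. Let $\tau_{jk}$ be the first time at which $|X_k-X_j|\le\varepsilon d$. Then
\[
\P\big(I_j(T\wedge\tau_{jk})\le(\varepsilon\pi_ka_kT\,d)^2\big)\le\eta .
\]
\end{lemma}

\begin{proof}
Rescale so that $T=1$ and $\pi_ka_kd=1$. Then $a_j,a_k\le1$ and $d\ge1$. All limits below are as $\varepsilon\to0$, uniformly in the other data. Let $\tau_1$ be the first time at which $I_j$ exceeds $\varepsilon^2$ or $|X_j-X_j(0)|$ reaches $\sqrt\varepsilon$. The second alternative occurs at $\tau_1$ with probability at most $\varepsilon$. It therefore suffices to show that $\P(\tau_{jk}\le\tau_1\wedge1)\to0$ and $\P(\tau_1\ge1)\to0$.

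Put $y=\bar X-X_j(0)=X_j-X_j(0)-U_j$. Its $L^2$ norm on $[0,\tau_1\wedge1]$ is at most $2\sqrt\varepsilon$. Write
\[
X_k-X_j(0)=\pm\Phi\, d+V,\qquad\Phi_t=\exp(a_kW_k(t)-a_k^2t/2).
\]
Then $dV=a_k(V-y)\,dW_k$ and $V(0)=0$. Gronwall's and Doob's inequalities give $\E\sup_{t\le\tau_1\wedge1}V^2\le C\varepsilon$, with $C$ absolute. If $\tau_{jk}\le\tau_1\wedge1$, then $\min_{t\le1}\Phi\le\varepsilon+\sqrt\varepsilon+\sup_{t\le\tau_1\wedge1}|V|$. This event has vanishing probability.

Next take a second copy of the system, marked by primes, with the same initial state and the same noises, except that $W_k$ is resampled. Let $A=\{\tau_1\wedge\tau_1'\ge1\}$. Conditional independence and Jensen's inequality give $\P(A)\ge\P(\tau_1\ge1)^2$. By the definition of $\bar X$,
\[
\pm\frac{\Phi-\Phi'}{a_k}=(y-y')-\sum_{i\ne k}\pi_i(X_i-X_i')-\pi_k(V-V').
\]
For $i\ne k$, the difference $X_i-X_i'$ solves the equation of Lemma \ref{l:resp} with input $y-y'$. Apply that lemma to the input cut off at $\tau_1\wedge\tau_1'$. This gives
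\[
\E\Big[\1_A\int_0^11\wedge\frac{|\Phi-\Phi'|}{a_k}\,dt\Big]\le C\varepsilon^{1/4}.
\]
The integral is almost surely positive and continuous in $a_k\in[0,1]$, where the ratio is read as $|W_k-W_k'|$ at $a_k=0$. Its minimum over $a_k$ is a positive random variable with a fixed law. Hence $\P(A)\to0$.
\end{proof}

\begin{lemma}[Loss of mass]\label{l:mass}
For $j$ in a given set of firms, let $T_j$ be stopping times with $q_j(T_j)\le x$ on $\{T_j\le\tau\}$. Let $m=\sum_jq_j(T_j)\1_{\{T_j\le\tau\}}$, and let $N$ count those firms whose mass reaches $x$ during $[T_j,\tau]$. Then $\E[(m-xN-Q(\tau))_+^2]\le x\,\E m$.
\end{lemma}

\begin{proof}
Run $q_j$ from $T_j$ until it hits $0$ or $x$, or until $\tau$. Let $\Delta_j$ be its increment, with $\Delta_j=0$ if $T_j>\tau$. These are orthogonal martingale increments, and $\sum_j\E\Delta_j^2\le x\,\E m$. Finally $m+\sum_j\Delta_j\le xN+Q(\tau)$.
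\end{proof}

The next lemma converts the volatility of slow firms into the mass of fast firms.

\begin{lemma}[Accumulation]\label{l:acc}
Fix an integer $N$ and $\eta\in(0,1)$. Let $T_1\le\dots\le T_{N+1}\le\tau$ be stopping times, and let $s_b\in[0,1]$ be known at time $T_b$. From any state with $Q\le K$,
\[
\E\sum_{b=1}^Ns_b\Leb\{t\in[T_b,T_{b+1}]:\Sigma(t)\ge s_b\}\le C_\eta\,\E H(T_{N+1})+\eta\,\E\sum_{b=1}^Ns_b+o(1).
\]
The error term is uniform in the $T_b$ and $s_b$.
\end{lemma}

\begin{proof}
Terms with $s_b=0$ may be ignored. Group the fast firms into classes according to $\lfloor\log_2a_j\rfloor$.

\medskip
\emph{Case 1: more than $n/4$ classes are occupied.} Let $\mathcal J$ contain one firm from each of the top $\lceil n/8\rceil$ occupied classes. Then $a_j\ge2^{n/8-1}$ for $j\in\mathcal J$, and $\sum_{j\in\mathcal J,\,j\le k}a_j\le4a_k$. Put $\Pi_k=\pi_0+\dots+\pi_{k-1}\in[1/\Gamma,1]$ and
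\[
Z_k=X_k-\Pi_k^{-1}\sum_{1\le i<k}\pi_iX_i=U_k+\Pi_k^{-1}\sum_{l\ge k}\pi_lU_l .
\]
For fast $k$, the first expression gives $d\langle Z_k\rangle/dt\ge a_k^2U_k^2+\Sigma^2/\Gamma^2$. The second gives $|Z_k|\le(1+\Gamma)\max_{l\ge k}|U_l|$. Consider the submartingales
\[
G_s=\frac1n\sum_{j\in\mathcal J}\sum_{k\ge j}\frac{a_j}{a_k^2}\,g_{s/a_j}(Z_k),\qquad
\tilde H=\frac1n\sum_{j\in\mathcal J}\sum_{k\ge j}\frac{a_j}{a_k^2}\,|Z_k| .
\]
By \eqref{g}, the $(j,k)$ summand of $nG_s$ has drift at least
\[
\frac s4\cdot\frac{a_k^2U_k^2+\Sigma^2/\Gamma^2}{a_k^2(s/a_j+|Z_k|)^2}.
\]
Suppose that $\Sigma\ge s$, and fix $j\in\mathcal J$. If $\max_{k\ge j}|U_k|\ge s/a_j$, this drift is at least $cs$ for a maximizing $k$. Otherwise it is at least $cs$ for $k=j$. Since $|\mathcal J|\geq n/8$, the drift of $G_s$ is at least $(cs/8)\1_{\{\Sigma\ge s\}}$.

Up to time $\tau$, for $k\ge\min\mathcal J$, we have $|Z_k|/a_k\le nq_k+\Gamma^2(H+2^{1-n/8}K)$. Hence $\tilde H\le CH+o(1)$. The bound $\phi_x(m)\le2\sqrt{xm}$ gives $0\le\tilde H-G_s=O(n^{3/2}2^{-n/8})$ for all $s\le1$. Apply optional stopping to $G_{s_b}$ on $[T_b,T_{b+1}]$, replace it by $\tilde H$, and sum over $b$. This proves the lemma in Case 1.

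\medskip
\emph{Case 2: at most $n/4$ classes are occupied.} There are at least $n/8$ disjoint pairs $(j,j')$ of fast firms with $a_j\le a_{j'}\le2a_j$. The martingales $D_j=(X_j-X_{j'})/a_j$ are orthogonal, and
\begin{equation}\label{pair}
d\langle D_j\rangle/dt\ge U_j^2+U_{j'}^2\ge\max\{U_j^2,\ a_j^2D_j^2/2\}.
\end{equation}
Now let $\tilde H=n^{-1}\sum_j|D_j|\le2H$. By Tanaka's formula, $\tilde H$ is a centered martingale plus an increasing process $\ell$ with $\ell(0)=\tilde H(0)$.

\emph{(a) One pair and one interval.} Fix a pair and a level $s$, and put
\[
x=s/a_j^2,\qquad T=\eta/a_j^2,\qquad dA=\frac{d\langle D_j\rangle}{(x+|D_j|)^2}.
\]
Let $\mathcal B$ be the set of times at which $a_i|X_i-X_j|\ge ns/2$ for some slow $i$. We claim that
\begin{equation}\label{window}
\P\big(A(t+T)-A(t)\ge c_\eta\mid\mathcal F_t\big)\ge\tfrac12\quad\text{on }\{t\in\mathcal B\}.
\end{equation}
By Lemma \ref{l:trans}, with probability at least $3/4$ the increment of $I_j$ over $[t,t+T]$ is at least $(\varepsilon\eta x/(2\Gamma))^2$, for an absolute $\varepsilon$. The process $L=\sgn(D_j)\log(1+|D_j|/x)$ has quadratic variation $A$ and a drift bounded by $dA/2$. So with probability at least $3/4$, it stays within $1/2$ of $L(t)$ until $A$ has increased by $1/64$.

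Suppose that both events occur and that $A$ increases by less than $1/64$ over the window. If $|L(t)|\ge1$, then $|D_j|\ge x/2$ throughout, and \eqref{pair} shows that $A$ increases by at least $\eta/18$. If $|L(t)|<1$, then $x+|D_j|\le5x$ throughout, and $A$ increases by at least $(\varepsilon\eta/(10\Gamma))^2$. This proves \eqref{window}.

At a time outside $\mathcal B$ with $\Sigma\ge s$, we have $|U_j|\ge ns/2\ge a_jx$, so $dA/dt\ge a_j^2/8$ by \eqref{pair}. Now let $t'\le t''\le\tau$ be stopping times, with $s$ known at $t'$. Pathwise,
\[
\int_{t'}^{t''}c_\eta\wedge\big(A(t+T)-A(t)\big)\,dt\le T\big(A(t'')-A(t')\big)+c_\eta T .
\]
Combining these facts gives the first inequality below. The second holds because $g_x(D_j)-xA/4$ is a submartingale by \eqref{g}, and $\phi_x\le\phi_s$:
\begin{align*}
\E\big[s\Leb\{t\in[t',t'']:\Sigma\ge s\}\big]&\le C_\eta\E\big[x(A(t'')-A(t'))\big]+2\eta\,\E s\\
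&\le4C_\eta\E\big[|D_j(t'')|-|D_j(t')|+\phi_s(|D_j(t')|)\1_{\{t'<t''\}}\big]+2\eta\,\E s .
\end{align*}
Take $t'=T_b':=(T_b+\eta)\wedge T_{b+1}$ and $t''=T_{b+1}$. Average over the pairs and sum over $b$. With $\Psi_s=n^{-1}\sum_j\phi_s(|D_j|)$, the left side of the lemma is at most
\begin{equation}\label{mid}
C_\eta'\,\E\Big[\ell(T_{N+1})+\sum_{b:\,T_b'<T_{b+1}}\Psi_{s_b}(T_b')\Big]+3\eta\,\E\sum_bs_b .
\end{equation}

\emph{(b) The boundary terms.} Fix $x,\theta\in(0,1]$ and write $m=|D_j|$. By \eqref{g}, \eqref{pair} and $a_j\ge1$, the drift of $\phi_x(m)$, apart from local time, is at most
\[
-\frac1{16}\,\phi_x(m)\,\frac m{x+m}\le-\frac\theta{32}\big(\phi_x(m)-\theta x\big).
\]
The last inequality holds because $\phi_x(m)\ge\theta x$ implies $m\ge\theta x$. Averaging and integrating,
\[
\Psi_x(t)\le\theta x+\int_{[0,t]}\exp\big(-\theta(t-r)/32\big)\,d\ell(r)+2\sup_{r\le\tau}|N_x(r)|\qquad(t\le\tau).
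\]
Here $d\ell$ has the atom $\ell(0)$ at zero, and $N_x$ is the martingale part of $\Psi_x$. We have $\phi_x'(m)^2\le m^{-1/2}$. Orthogonality and the It\^o--Tanaka formula for $|D_j|^{3/2}$ give
\[
\E\langle N_x\rangle_\tau\le\frac8{3n^2}\,\E\sum_j|D_j(\tau)|^{3/2}\le\frac{8(2nK)^{3/2}}{3n^2}=O(n^{-1/2}).
\]
So the maximum of $\sup|N_x|$ over the $O(\log n)$ powers of two in $[1/(2n),1]$ has expectation $o(1)$.

Round each $s_b$ up to such a power of two, which is at most $2s_b+1/n$. The times $T_b'$ that appear in \eqref{mid} are at least $\eta$ apart. The sum of the $\Psi$ terms therefore has expectation at most
\[
2\theta\,\E\sum_bs_b+C_{\theta,\eta}\,\E\ell(T_{N+1})+o(1).
\]
Choose $\theta\le\eta/C_\eta'$ and use $\E\ell(T_{N+1})\le2\E H(T_{N+1})$. This proves the lemma with $5\eta$ in place of $\eta$, which suffices.
\end{proof}

\begin{lemma}[Dispersion]\label{l:disp}
There are $\mu,\delta_0>0$, depending only on $\Gamma$, with the following property. Let $\delta\le\delta_0$, $K>1$ and $Q(0)=1$, and let $n$ be large. Then on $\D$, outside an event of probability $1/4$, at least $\mu n^{1/4}$ slow firms start with mass below $n^{-1/4}$ and reach mass $n^{-1/4}$ by time $\tau$.
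\end{lemma}

\begin{proof}
We choose $\theta_1,\dots,\theta_4\in(0,1)$ in turn, depending only on $\Gamma$, and then take $\delta_0$ small in terms of them. Each step holds on $\D$, given the previous ones, outside an event of probability $1/20$. In Steps 2--4 we restart the process at the stopping time supplied by the previous step.

\emph{Step 1: some mass reaches $\theta_1$ by time $\tau$.} If this does not hold initially, apply Lemma \ref{l:mass} to all firms, with $T_j=0$ and $x=\theta_1$. For $\delta\le1/2$, the probability of failure is at most $4\theta_1$.

\emph{Step 2: $H$ reaches $\theta_2$ by time $\tau$.} Take $\theta_2\le\theta_1$. We may assume that initially $H<\theta_2$ and that a slow firm $i$ has mass $q\ge\theta_1$. While $q_i\in(q/2,2q)$, we have $d\langle q_i\rangle/dt\le8a_i^2q^2+2\bar X^2/n^2$. Put $t^*=1/(2000a_i^2)$. By \eqref{energy}, $q_i$ leaves this interval by time $t^*\wedge\tau$ with probability at most $1/60+o(1)$. If it does not, and $\delta<\theta_1/2$, then $\tau>t^*$ on $\D$.

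Again by \eqref{energy}, with probability $1-o(1)$ the times before $\tau$ with $|\bar X|>\theta_1na_i/4$ have measure at most $t^*/2$. Then $\Sigma\ge s:=\theta_1a_i^2/4$ for a duration of at least $t^*/2$. Apply Lemma \ref{l:acc} with $N=1$, $T_1=0$, and $T_2$ the minimum of $\tau$ and the time at which $H$ reaches $\theta_2$. The probability that all these events occur while $H$ stays below $\theta_2$ is at most $16000\,(C_\eta\theta_2+\eta+o(1))/\theta_1$. Choose $\eta$ small, and then $\theta_2$.

\emph{Step 3: the mass of some fast firm $k$ reaches $\theta_3$ by time $\tau$.} Apply Lemma \ref{l:mass} to the fast firms, as in Step 1. For $\delta\le\theta_2/2$, the probability of failure is at most $4\theta_3/\theta_2$.

\emph{Step 4: all but $n/8$ slow firms reach mass $\theta_4/n$ by time $\tau$.} Take $\theta_4\le\theta_3/2$. Consider a slow firm $j$ with $q_j<\theta_4/n$ at the restart, so that $|X_k-X_j|\ge\theta_3na_k/2$. Apply Lemma \ref{l:trans} with $T=a_k^{-2}$ and a new small $\eta$. On $\D$ we have $|X_k-X_j|\le na_k\delta$ at time $\tau$, so $\tau_{jk}\le\tau$ if $\delta\le\varepsilon\theta_3/2$. Thus on $\D$, outside an event of probability $\eta$,
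\[
I_j(\tau)\ge\iota:=(\varepsilon\theta_3/(2\Gamma))^2 .
\]
The expected value of $I_j$ when $|X_j|$ first reaches $\theta_4a_j$, or at $\tau$ if that is earlier, is at most $\theta_4^2$. So $\D$ occurs and firm $j$ fails with probability at most $\eta+\theta_4^2/\iota$. By Markov's inequality, the step fails with probability at most $4(\eta+\theta_4^2/\iota)$. Choose $\eta$, and then $\theta_4$.

\emph{Step 5.} Return to time zero. At most $n/8$ firms have initial mass above $8/n$. Apply Lemma \ref{l:mass} to the other slow firms, with $x=n^{-1/4}$ and $T_j$ the first time at which $q_j\ge\theta_4/n$. Then $m\le4$ always, and $m\ge\theta_4/5$ when Step 4 holds. For $\delta\le\theta_4/20$ we obtain $xN\ge\mu:=\theta_4/10$, outside an event of probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unstable}]
Let $p>0$ be the probability that $\exp(B_t-t/2)$ stays above $1/2$ on $[0,1]$ and never reaches $2$. Put $\delta=\min\{\delta_0,p\mu/40\}$. Fix $K$ and suppose that $\P(\D)>1/2$. We derive a contradiction for large $n$.

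\emph{Step 1: independent climbs.} Let $x_0=n^{-1/4}$ and $M=\lfloor\mu/x_0\rfloor$. Let $\varrho_1\le\dots\le\varrho_M$ be the successive times, up to $\tau$, at which slow firms starting below mass $x_0$ first reach it. Let $i_1,\dots,i_M$ be these firms, with ties broken by label. If there are fewer than $M$ arrivals, complete the list with $\varrho_r=\tau$ and unused slow labels. Let $\mathcal E$ be the event that $\D$ occurs and there are $M$ true arrivals. By Lemma \ref{l:disp}, $\P(\mathcal E)\ge1/4$.

For $t\ge\varrho_r$, define $G_r$ by $dG_r=a_{i_r}G_r\,dW_{i_r}$ and $G_r(\varrho_r)=x_0$. Put $\gamma_r(t)=G_r(\varrho_r+t/a_{i_r}^2)$. The labels are distinct. By the strong Markov property at $\varrho_r$, the path $\gamma_r$ has the law of $x_0\exp(B_t-t/2)$ and is independent of $(\varrho_{r'},i_{r'})_{r'\le r}$ and $(\gamma_{r'})_{r'<r}$ jointly.

Fix a set $\mathcal X$ of $\Lambda$ distinct powers of two $x\le1$ with $\sqrt{\mu x}\le p\mu/20$. Let $x_*=\min\mathcal X$. The integer $\Lambda$ is chosen at the end, in terms of $\Gamma$ and $K$ only. If $G_r$ reaches $x\in\mathcal X$, the \emph{episode} $(r,x)$ is the interval of length $a_{i_r}^{-2}$ that starts at the first such time. Its \emph{size} is $x$ and its \emph{intensity} is $a_{i_r}^2x/8$. It is \emph{good} if $G_r\ge x/2$ throughout it and $G_r$ never reaches $2x$.

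Episode $(r,x)$ exists with probability $x_0/x$ and is good with probability $px_0/x$. The total number $\mathcal N$ of episodes has a second moment that is bounded in $n$. Events of probability $o(1)$ may therefore be discarded in the expectations below. The number $N_x$ of good episodes of size $x$ is binomial, so
\[
\E[xN_x\1_{\mathcal E}]\ge\tfrac14pMx_0-\sqrt{\mu x}\ge p\mu/5-o(1).
\]

\emph{Step 2: the firms follow these climbs.} For a true arrival, let $\Delta_r=\pm X_{i_r}/(na_{i_r})-G_r$, with the sign chosen so that $\Delta_r(\varrho_r)=0$. Then $d\Delta_r=(a_{i_r}\Delta_r\mp\bar X/n)\,dW_{i_r}$, and It\^o's formula shows that $\Delta_r^2/G_r$ has drift $\bar X^2/(n^2G_r)$. Let $\varsigma_r$ be the first time in $[\varrho_r,\tau]$ at which $|\Delta_r|\ge G_r/2$ or $G_r\le n^{-1/2}$. Set $\varsigma_r=\infty$ if there is no such time or no true arrival. By \eqref{energy},
\[
\E[G_r(\varsigma_r)\1_{\{\varsigma_r\le\tau\}}]\le n^{-1/2}+4n^{-3/2}\,\Gamma^3K^2n=O(n^{-1/2}).
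\]
By the maximal inequality, the probability that some $G_r$ is at least $x_*/2$ at or after $\varsigma_r$ is $O(Mn^{-1/2})=o(1)$.

On $\mathcal E$, the climbs with $\varsigma_r=\infty$ satisfy $\sum_rG_r(\tau)\le2\delta$. Given $\mathcal F_\tau$, the expected number of them that are at least $x/2$ at or after $\tau$ is at most $4\delta/x$. Call an episode \emph{useful} if it is good and ends by $\tau\wedge\varsigma_r$. We have shown that
\begin{equation}\label{useful}
\E\sum_{\text{useful }(r,x)}x\ \ge\ \Lambda(p\mu/5-4\delta)-o(1)\ \ge\ \Lambda p\mu/10-o(1).
\end{equation}
During a useful episode $q_{i_r}\ge x/4$. So $\Sigma$ is at least the intensity of the episode, unless $|\bar X|>na_{i_r}x_*/8$. By \eqref{energy}, with probability $1-o(1)$ this exception occupies at most a quarter of every useful episode.

\emph{Step 3: the episodes add up.} Choose $N_0$, independent of $n$, with $\E[\mathcal N\1_{\{\mathcal N>N_0\}}]\le1$. Choose $R>\max\{4N_0,1/x_*\}$. Call two climbs \emph{comparable} if their squared speeds differ by a factor of at most $R$.

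With $L=\log(x/x_0)$, the first passage time of $\gamma_r$ at $x$ has the defective density
\[
\frac{x_0}x\cdot\frac L{\sqrt{2\pi t^3}}\exp\Big(-\frac{(L-t/2)^2}{2t}\Big)\le\frac{Cx_0}{x\sqrt L}\qquad(L\ge1).
\]
Let $r'<r$, and condition on the variables of which $\gamma_r$ is independent. If the climbs are comparable, episode $(r,x)$ can meet an existing episode $(r',x')$ only if this passage time lies in a known interval of length at most $R+1$. So the probability that episodes of two different comparable climbs meet is $O(M^2x_0^2/\sqrt{\log n})=o(1)$.

Suppose that no such meeting occurs and that $\mathcal N\le N_0$. Consider a useful episode. The other episodes of the same climb have lower intensity, because it is good. Episodes of slower, noncomparable climbs have lower intensity, because $R>1/x_*$. Episodes of faster, noncomparable climbs cover at most a fraction $N_0/R\le1/4$ of it. So for at least three quarters of its duration, it is the unique episode of highest intensity.

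Let $s(t)$ be the highest intensity among the episodes in progress, or zero if there is none. By Step 2, each useful episode contributes at least $x/16$ to $\int_0^\tau s\1_{\{\Sigma\ge s\}}dt$, and it does so on a set of times disjoint from those of the others.

\emph{Step 4: conclusion.} The process $s$ is adapted and piecewise constant. Apply Lemma \ref{l:acc} to its first $2N_0+1$ intervals of constancy, truncated at $\tau$, with $s_b=0$ for empty intervals. Each new value of $s$ is at most the intensity of an episode that has just begun or ended. Hence
\[
\E\sum_bs_b\le\tfrac14\,\E\sum_{\text{episodes }(r,x)}x\le\Lambda\mu/4 .
\]
With $\eta=p/80$, the lemma and \eqref{useful} give
\[
\frac1{16}\Big(\frac{\Lambda p\mu}{10}-1\Big)\le C_\eta K+\frac{\Lambda p\mu}{320}+o(1).
\]
This is false for large $n$ if $\Lambda>320(C_\eta K+1)/(p\mu)$. Hence $\P(\D)\le1/2$. Since $\tau<\infty$, the proposition follows.
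\end{proof}

\subsection*{Theorem \ref{main}}
\begin{proof}
Take $\Gamma$ from Proposition \ref{p:conv} and $\delta$ from Proposition \ref{p:unstable}. Choose $K$ with $\frac13\log(K/2)+\log(\delta/2)\ge1$, and put $n_0=\max\{2,n_1(\Gamma,K)\}$. Let $\mathcal S$ be the event that the profile lies in $\Theta^n$ and all firms stall. By Propositions \ref{p:eq}--\ref{p:all}, it suffices to show that $\P(\mathcal S)=0$.

\emph{Step 1: the limiting equation.} On $\mathcal S$ we have $Y\to0$, $h_i=(Y_i-\alpha\sigma_i\rho_i)/\chi_i$ and $|u|=O(|Y|+1/t)$. Evaluate the following quantities at $t=\infty$:
\[
\kappa_i=(\log\psi)''(\zeta_i)\Big(\frac{\alpha\sigma_i}{\chi_i}\Big)^2,\qquad
\bar\nu_i=\frac{\kappa_i}2-\frac{\alpha^2\sigma_i^2(\zeta_i-\hat\zeta_i)}{\chi_iv_i},\qquad
\beta_i=a_i\Big(\bar\nu_i-\sum_{k=1}^n\pi_k\bar\nu_k\Big).
\]
Up to errors $o(|Y|+t^{-2})$ as $t\to\infty$, we have $\chi_i'h_i^2=\kappa_it^{-2}$, $\nu_i=\bar\nu_it^{-2}$ and $R_i=0$. By Lemma \ref{l:Y}, the drift and diffusion coefficients of $Z=t^2Y$ differ by $o(1+|Z|)$ from those of
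\begin{equation}\label{aff}
dZ_i=a_i\Big(Z_i\,dW_i-\sum_{k=1}^n\pi_kZ_k\,dW_k\Big)+\kappa_i\,dW_i+\beta_i\,dt .
\end{equation}
Here the $a_i$ are positive and the weights satisfy \eqref{W}.

We also have $(\kappa,\beta)\ne0$. Indeed $(\log\psi)''<0$ on $[\zeta_-,\zeta_+]$. So if $\kappa=0$, then $\zeta_i\ne\hat\zeta_i$ by Assumption \ref{a3}, and $\bar\nu\ne0$. Since $\pi_0>0$, this implies $\beta\ne0$.

\emph{Step 2: perturbations of \eqref{aff} grow exponentially.} Fix deterministic coefficients $(a,\pi,\kappa,\beta)$ with these properties. Call an It\^o process an \emph{$\eta$-perturbation} if its coefficients differ from those of \eqref{aff} by at most $\eta(1+|Z|)$. We claim that, for small $\eta$, every $\eta$-perturbation satisfies $\limsup_{t\to\infty}t^{-1}\log|Z|>0$ almost surely.

The substitution $U_i=Z_i/a_i$, $X_i=U_i+\pi_0^{-1}\sum_k\pi_kU_k$ turns the homogeneous part of \eqref{aff} into \eqref{lin}. We regard $Q$ as a norm of $Z$. Choose $T$ such that $\P(\tau>T)\le1/10$ from every state with $Q=1$.

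Start a \emph{round} at a stopping time at which $Q(Z)=r\ge r_0$. End it when $Q(Z)$ reaches $rK/2$ or $r\delta/2$, or after time $T$. By Gronwall's and Doob's inequalities, $Z/r$ stays within $O(\eta+1/r_0)$ of the homogeneous solution for time $T$, in $L^2$ of the supremum norm. For large $r_0$ and small $\eta$, Proposition \ref{p:unstable} then shows that the round ends at $rK/2$ with conditional probability at least $1/3$.

The increments of $\log Q(Z)$ over rounds are thus bounded, and their conditional means are at least $1$. Require a fixed large number of initial successes, and then apply Azuma's inequality. With a conditional probability bounded away from zero, all later rounds start above $r_0$ and $\log Q(Z)$ grows linearly in their number. Each round lasts at most $T$. By repeated trials, the claim follows if $Z$ always returns to $\{Q\ge r_0\}$.

From any point, the solution of \eqref{aff} enters $\{Q>2r_0\}$ with positive probability. If not, it would be bounded, which forces $\beta=0$. It would then be a convergent martingale, and all its diffusion coefficients would vanish at the limit. For $i\ne k$, the coefficient of $dW_k$ in $dZ_i$ is $-a_i\pi_kZ_k$. So the limit would be $0$, and hence $\kappa=0$, a contradiction. By continuity in the initial state and compactness, the time and the probability can be chosen uniformly on $\{Q\le r_0\}$. For small $\eta$, a perturbation therefore reaches $\{Q\ge r_0\}$ within a fixed time with conditional probability bounded below, and so it does so eventually with probability one. The claim is proved.

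\emph{Step 3: localization.} Each admissible coefficient vector has a neighborhood in which all equations \eqref{aff} are $\eta/2$-perturbations of its own, with $\eta$ as in Step 2. Countably many such neighborhoods cover the admissible set. By Step 1, on $\mathcal S$ there are a member of this cover and an integer $T_0$ such that $Z=t^2Y$ satisfies the corresponding perturbation bound strictly on $[T_0,\infty)$.

Fix the member and $T_0$. Follow $Z$ from $T_0$ until the strict bound first fails, and follow \eqref{aff} afterwards. The resulting process is an $\eta$-perturbation, so it grows exponentially along a sequence of times. This is incompatible with $Z=o(t^2)$. A countable union gives $\P(\mathcal S)=0$.
\end{proof}

\section{Summary of variables and parameters}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\alpha$; $\bar l,\lambda$ & Preference parameter; scale and elasticity of labor supply\\
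$m_i^*,\zeta_i^*,\sigma_i$ & True productivity, true returns to scale, noise level\\
$z_i,\bar z_i,u_i$; $\omega$ & Log-labor, its running average, their difference; log-wage\\
$\zeta_i,v_i$ & Posterior mean and variance of the returns to scale\\
$y_i,\sigma_i^2\rho_i$ & Posterior mean and variance of mean log-output at $\bar z_i$\\
$\hat m_i,\hat\zeta_i$; $\psi$ & Estimates used in decisions; smooth truncation\\
$Y_i,\pi_i$ & Volatility of inverse labor demand, and its weight in the wage\\
$X_j,a_j,q_j,Q$ & State, speed, mass and total mass in system \eqref{lin}\\
\hline
\end{tabular}
\end{center}

\end{document}
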